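# Path-following Analysis for Pseudomonotone Linear Complementarity Problems via a Hidden Second-order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Shen showed that a pseudomonotone linear complementarity problem (LCP) over the second-order cone has the solution structure of a monotone one. We ask whether it can also be solved as quickly, and whether the shape of the cone matters. Let $\mathcal K$ be any proper cone with a logarithmically homogeneous $\nu$-self-concordant barrier, let $M$ be pseudomonotone on $\mathcal K$, and let $q$ be arbitrary. We prove that $O(\sqrt\nu\log(2\nu+\nu\Delta/\epsilon))$ Newton steps either produce an $\epsilon$-solution or show that there is no solution below a prescribed interior point. Here $\Delta$ measures the data at that point. The implied constant is absolute, although the handicap of pseudomonotone matrices is unbounded even under optimal row scaling. The method adds to the barrier a redundant second-order cone constraint determined by $M$. The same idea gives a bound of the same form for variational inequalities with a pseudomonotone affine map over a convex body with a $\nu$-self-concordant barrier.

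**Key words.** Pseudomonotone; conic LCP; second-order cone; path-following method; handicap

**AMS subject classifications.** 90C33, 90C51, 65K05

## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a proper cone with dual cone $\mathcal K^*$. For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $\mathrm{LCP}(M,\mathcal K,q)$ asks for a vector $x$ with

$$\mathcal K\ni x\perp Mx+q\in\mathcal K^*. \tag{1.1}$$

A map $A$ is *pseudomonotone* on a convex set $\mathcal D$ [8] if

$$\forall x,z\in\mathcal D,\qquad A(x)^\top(z-x)\ge0\ \Rightarrow\ A(z)^\top(z-x)\ge0. \tag{1.2}$$

The matrix $M$ is pseudomonotone on $\mathcal K$ if $x\mapsto Mx$ is, and it is *monotone* if $d^\top Md\ge0$ for all $d$. Pseudomonotone matrices have been studied on the orthant [2, 5], on solid cones [6] and on symmetric cones [17]. For the second-order cone, Yang, Zhang and Shen [18] described the solution set and the range of (1.1) through the pencil $M-sJ_n$, where $J_n=\mathrm{diag}(1,-1,\dots,-1)$. Their description of the solution set extends the monotone one, and they left numerical methods for future work. The bisection-Newton method [19] uses the same pencil, for a single second-order cone and a globally uniquely solvable problem.

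For monotone problems, short-step path-following methods need $O(\sqrt\nu)$ Newton steps per digit of accuracy, where $\nu$ is the barrier parameter [14, Chapter 7]. Beyond monotonicity, the standard bounds depend on the *handicap* $\kappa$ of $M$. On the orthant the classical count per digit is $O((1+\kappa)\sqrt n)$ [10], which Ma, Végh and Vladu [12] recently improved to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. E.-Nagy and Végh [4] obtained a bound polynomial in the least handicap under row scaling. Example 3.1 shows that none of these bounds is uniform over pseudomonotone matrices, even for $n=3$. The Cartesian $P_*(\kappa)$ condition for symmetric cones [11] reduces to monotonicity when the cone is irreducible. For variational inequalities with a Lipschitz pseudomonotone map, polynomial solvability follows from the ellipsoid method of Anagnostides, Farina, Sandholm and Zhang [1], which does not give an interior-point iteration count.

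We show that the monotone count survives under pseudomonotonicity. The reason is that the setting of [18] is universal: a non-monotone pseudomonotone matrix carries its own second-order cone, whatever $\mathcal K$ may be. Our contributions are the following.

1. We use this cone to construct a barrier and a parametrization of the path for which the inverse of the Newton matrix has local norm at most $6$ (Lemma 4.1).
2. For $M$ pseudomonotone on $\mathcal K$ and arbitrary $q$, we find an $\epsilon$-solution of (1.1), or exclude solutions below a given point, in $O(\sqrt\nu)$ steps per digit (Theorem 4.1). No feasible starting point is needed.
3. We obtain the same order for variational inequalities with a pseudomonotone affine map on a convex body (Theorem 5.1).

Pseudomonotonicity of $M$ does not pass to $x\mapsto Mx+q$, so the last two results need different arguments.

Several ingredients are borrowed. The linear algebra in Lemma 3.1 and Theorem 3.2 is essentially that of [2, 3, 6, 9], and we prove it in the form we need. Giving one constraint a weight of order $\nu$ goes back to Renegar [15], and exponentiated barriers were used by Iri and Imai [7]. To our knowledge, the uniform bounds are new.

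Section 2 collects facts about barriers, and Section 3 extracts the second-order cone. Sections 4 and 5 treat the two problems, and Section 6 concludes.

## 2 Notations and preliminary results

### 2.1 Cones and barriers

We write $\mathbb K^k=\{(\xi_1,\xi_2)\in\mathbb R\times\mathbb R^{k-1}:\|\xi_2\|_2\le\xi_1\}$, with $\mathbb K^1=\mathbb R_+$. All constants hidden in $O(\cdot)$ are absolute. Arithmetic is exact, and a Newton step solves one $n\times n$ linear system.

A *$\vartheta$-barrier* on an open convex set $\mathcal D$ is a convex $C^3$ function $f$ that tends to $\infty$ at the boundary and satisfies

$$|D^3f(x)[h,h,h]|\le2\|h\|_{f,x}^3,\qquad|\nabla f(x)^\top h|\le\sqrt\vartheta\,\|h\|_{f,x},$$

where $\|h\|_{f,x}^2\triangleq h^\top\nabla^2f(x)h$. Affine substitutions preserve this property. Parameters add under sums, and multiplication by $\lambda\ge1$ multiplies the parameter by $\lambda$. If $\mathcal D$ contains no line, then $\vartheta\ge1$ and $\|\cdot\|_{f,x}$ is a norm, with dual norm $\|\cdot\|_{f,x}^*$.

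The next two lemmas are standard; see [14, Chapter 2] and [13, Chapter 4].

**Lemma 2.1.** *Let $f$ be a $\vartheta$-barrier on a set $\mathcal D$ containing no line, let $x\in\mathcal D$, and put $H=\nabla^2f(x)$.*

(1) *If $s=\|d\|_{f,x}<1$, then $x+d\in\mathcal D$ and $(1-s)^2H\preceq\nabla^2f(x+d)\preceq(1-s)^{-2}H$. Both $|f(x+d)-f(x)-\nabla f(x)^\top d|$ and $\|\nabla f(x+d)-\nabla f(x)-Hd\|_{f,x}^*$ are at most $s^2/(1-s)$.*

(2) *The function $e^{-f/\vartheta}$ is concave. Thus, for $z\in\mathcal D$,*
$$e^{(f(x)-f(z))/\vartheta}\le1+\nabla f(x)^\top(x-z)/\vartheta .$$

(3) *If $\|c+\nabla f(x)\|^*_{f,x}\le\delta<1$, then some $x_c\in\mathcal D$ satisfies $\nabla f(x_c)=-c$ and $\|x-x_c\|_{f,x}\le\delta/(1-\delta)$.*

A $\vartheta$-barrier on $\mathrm{int}(\mathcal K)$ is *logarithmically homogeneous* if $f(sx)=f(x)-\vartheta\log s$ for $s>0$.

**Lemma 2.2.** *For such a barrier, $\nabla^2f(x)x=-\nabla f(x)$ and $-\nabla f(x)^\top x=\vartheta$. Moreover,*

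$$\|c\|^*_{f,x}\le c^\top x\quad(c\in\mathcal K^*),\qquad\|z\|_{f,x}\le-\nabla f(x)^\top z\quad(z\in\mathcal K).$$

The function $\psi(\xi)\triangleq-\log(\xi^\top J_k\xi)$ is a logarithmically homogeneous $2$-barrier on $\mathrm{int}(\mathbb K^k)$ for every $k$. Since $\mathbb K^k$ is self-dual, Lemma 2.2 gives

$$|u^\top h|\le(u^\top\xi)\,\|h\|_{\psi,\xi}\qquad(u\in\mathbb K^k,\ \xi\in\mathrm{int}(\mathbb K^k),\ h\in\mathbb R^k). \tag{2.1}$$

### 2.2 A Taylor estimate

**Lemma 2.3.** *In the setting of Lemma 2.1, let $m$ be a positive multiple of $e^{\sigma f/\vartheta}$ with $|\sigma|\le1$, and put $U=m\nabla f$. If $s=\|d\|_{f,x}\le1/2$, then $m(x+d)=(1+O(s))m(x)$ and*

$$\|U(x+d)-U(x)-U'(x)d\|^*_{f,x}=O(s^2)\,m(x).$$

*Proof.* Let $v=\sigma\nabla f(x)^\top d/\vartheta$, so that $|v|\le s/\sqrt\vartheta$. By Lemma 2.1 (1), the ratio $r=m(x+d)/m(x)$ equals $1+v+O(s^2/\vartheta)$. The vector to be estimated is $m(x)$ times

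$$r\big(\nabla f(x+d)-\nabla f(x)-Hd\big)+(r-1)Hd+(r-1-v)\nabla f(x).$$

Each of the three terms has dual norm $O(s^2)$. □

## 3 The hidden second-order cone

### 3.1 Affine maps

**Lemma 3.1.** *Let $A(x)=Mx+q$ be pseudomonotone on a nonempty open convex set $\mathcal D$, and suppose that $M$ is not monotone. There are $Q\in\mathbb R^{k\times n}$ of rank $k$ and an affine map $\xi$ such that*

$$M+M^\top=-2Q^\top J_kQ,\qquad A=Q^\top\xi,\qquad\xi(\mathcal D)\subset\mathbb K^k\setminus\{0\}.$$

*Either $\xi(\mathcal D)\subset\mathrm{int}(\mathbb K^k)$, or $\xi(x)=\ell(x)\xi_0$ for a fixed $\xi_0$ and an affine function $\ell$ that is positive on $\mathcal D$.*

*Proof.* Applying (1.2) to $x\in\mathcal D$ and $x+sd$ with small $s>0$ gives

$$A(x)^\top d=0\ \Rightarrow\ d^\top Md\ge0. \tag{3.1}$$

Hence $M+M^\top$ has exactly one negative eigenvalue, and its spectral decomposition provides $Q$. Put $\mathcal T=\{d:Qd\in\mathrm{int}(\mathbb K^k)\}$. Then $d^\top Md<0$ if and only if $d\in\pm\mathcal T$.

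By (3.1), $A(x)^\top d$ does not vanish on the connected set $\mathcal D\times\mathcal T$. Replacing $Q$ by $-Q$ if necessary, we make it positive there. Since $\mathcal T+\mathrm{Ker}(Q)=\mathcal T$, the vector $A(x)$ is orthogonal to $\mathrm{Ker}(Q)$. Thus $A=Q^\top\xi$ with $\xi=(QQ^\top)^{-1}QA$. For $x\in\mathcal D$ we have $\xi(x)^\top u>0$ for all $u\in\mathrm{int}(\mathbb K^k)$, so $\xi(x)\in\mathbb K^k\setminus\{0\}$.

Suppose that $\xi_0=\xi(x_0)\in\mathrm{bd}(\mathbb K^k)$ for some $x_0\in\mathcal D$. The affine function $(J_k\xi_0)^\top\xi(\cdot)$ is nonnegative on $\mathcal D$ and vanishes at $x_0$, so it vanishes identically. Hence $\xi(x)$ is a positive multiple of $\xi_0$ for all $x\in\mathcal D$. □

**Theorem 3.1.** *The map $A(x)=Mx+q$ is pseudomonotone on a nonempty open convex set $\mathcal D$ if and only if some $2$-barrier $\Psi$, with domain containing $\mathcal D$, satisfies*

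$$d^\top Md\ge-|A(x)^\top d|\,\|d\|_{\Psi,x}\qquad(x\in\mathcal D,\ d\in\mathbb R^n). \tag{3.2}$$

*Proof.* Let $A$ be pseudomonotone. If $M$ is monotone, take $\Psi=0$. Otherwise apply Lemma 3.1. In its first case take $\Psi=\psi\circ\xi$. If $d^\top Md<0$, then $Qd\in\pm\mathbb K^k$, and (2.1) yields

$$|d^\top Md|=|(Qd)^\top\xi'd|\le|(Qd)^\top\xi(x)|\,\|\xi'd\|_{\psi,\xi(x)}=|A(x)^\top d|\,\|d\|_{\Psi,x}.$$

In its second case $d^\top Md=(A(x)^\top d)(\nabla\ell^\top d)/\ell(x)$, so $\Psi=-2\log\ell$ works.

Conversely, let $x,x+d\in\mathcal D$ and $p(s)=A(x+sd)^\top d$. By (3.2), $p'\ge-C|p|$ on $[0,1]$ for some $C$. By Gronwall's inequality, $p(0)\ge0$ implies $p(1)\ge0$. □

### 3.2 Pseudomonotone matrices on a proper cone

Taking $x=0$ in (1.2) shows that a pseudomonotone matrix is *copositive*: $z^\top Mz\ge0$ for $z\in\mathcal K$. This determines the signs in the next result.

**Theorem 3.2.** *Let $M$ be pseudomonotone on $\mathcal K$ and not monotone. There is a matrix $G$ with $G(\mathrm{int}(\mathcal K))\subset\mathrm{int}(\mathbb K^k)$ for some $k$, such that the cone $\mathcal C\triangleq G^\top\mathbb K^k\subset\mathcal K^*$ satisfies*

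$$d^\top Md<0\ \Rightarrow\ \{Md,-M^\top d\}\subset\mathcal C\ \text{ or }\ \{Md,-M^\top d\}\subset-\mathcal C. \tag{3.3}$$

*Proof.* Apply Lemma 3.1 with $\mathcal D=\mathrm{int}(\mathcal K)$ and $q=0$. In particular, $Mx\ne0$ on $\mathcal D$.

**Case I:** $M=b_1b_2^\top$ has rank one. We may assume $b_2^\top x>0$ on $\mathcal D$, and copositivity then gives $b_1\in\mathcal K^*$. Take $k=2$ and $G=\frac12[b_1+b_2,\ b_1-b_2]^\top$. Then $G\mathcal D\subset\mathrm{int}(\mathbb K^2)$, and $\mathcal C$ is generated by $b_1$ and $b_2$. If $d^\top Md<0$, the numbers $b_1^\top d$ and $b_2^\top d$ have opposite signs, which proves (3.3).

**Case II:** $\mathrm{rank}(M)\ge2$. Write $\xi(x)=Gx$ and $J=J_k$. Then $M=Q^\top G$, and Lemma 3.1 gives $G\mathcal D\subset\mathrm{int}(\mathbb K^k)$. Both $M^\top$ and $M+M^\top$ vanish on $\mathrm{Ker}(Q)$, hence so does $G$. Therefore $G=NQ$, where $N=W-J$ and $W$ is skew-symmetric.

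The matrix $N$ is nonsingular. Indeed, if $N^\top z=0$, then $z^\top Jz=0$, so $z\in\pm\mathbb K^k$. As $z$ is orthogonal to $G\mathcal D\subset\mathrm{int}(\mathbb K^k)$, it is zero.

Since $NJN^\top=J-WJW=N^\top JN$, the matrix $\Lambda=N^{-\top}N$ satisfies $\Lambda J\Lambda^\top=J$, or equivalently $\Lambda^\top J\Lambda=J$. Thus $\Lambda\mathbb K^k=\pm\mathbb K^k$. For $u=Qd\in\mathrm{int}(\mathbb K^k)$ we have

$$M^\top d=G^\top u,\qquad Md=G^\top\Lambda u. \tag{3.4}$$

Suppose $\Lambda\mathbb K^k=\mathbb K^k$. Then, for all $x\in\mathcal D$ and all such $u$,

$$-2(Qx)^\top Ju=x^\top(M+M^\top)d=(Gx)^\top(\Lambda u+u)>0.$$

So the open set $-Q\mathcal D$ lies in $\mathbb K^k$, and hence in its interior. This gives $x^\top Mx<0$ on $\mathcal D$, contrary to copositivity. Thus $\Lambda\mathbb K^k=-\mathbb K^k$, and (3.3) follows from (3.4). □

Both $G$ and $\Psi$ are obtained from one symmetric eigendecomposition and one interior point. The next lemma serves only for the remark and example that follow it.

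**Lemma 3.2.** *If $M$ is copositive on $\mathcal K$ and $d^\top Md<0$ implies $M^\top d\in\pm\mathrm{int}(\mathcal K^*)$, then $M$ is pseudomonotone on $\mathcal K$.*

*Proof.* Suppose that $x,z\in\mathcal K$ and $d=z-x$ satisfy $d^\top Mx\ge0>d^\top Mz$. Then $d^\top Md<0$, and the second inequality forces $M^\top d\in-\mathrm{int}(\mathcal K^*)$. The first now gives $x=0$, so $z^\top Mz<0$, a contradiction. □

**Remark 3.1.** In Case II, $M=G^\top\widehat MG$ with $\widehat M=N^{-\top}$. If $h=Nu$ and $h^\top\widehat Mh<0$, then $\widehat M^\top h=u$ and $\widehat Mh=\Lambda u$ lie in opposite halves of $\pm\mathrm{int}(\mathbb K^k)$. Both have negative inner product with $h$, so $h\notin\mathbb K^k$. By Lemma 3.2, $\widehat M$ is pseudomonotone on $\mathbb K^k$. Thus $M$ is the pull-back of one of the matrices studied in [18].

On the orthant, the handicap of $M$ is the least $\kappa\ge0$ such that, for every $d$, the sum of the products $d_i(Md)_i$ is nonnegative after its positive terms are multiplied by $1+4\kappa$.

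**Example 3.1.** For $0<\gamma<1/2$ and $p=1+\gamma$, let $M=Z^{-1}$, where

$$Z=\begin{bmatrix}p&1&-1\\-3&p&-1\\-1&-1&p\end{bmatrix},\qquad\det Z=p^3+p-2>0.$$

The symmetric part of $(\det Z)M$ has diagonal $(p^2-1,p^2-1,p^2+3)$, and its other entries equal $p+1$. So $M$ is copositive on $\mathbb R^3_+$. For $z=M^\top d$ and $\{i,j,l\}=\{1,2,3\}$,

$$d^\top Md=z^\top Zz\ge(z_i+z_j-z_l)^2-4z_iz_j.$$

Hence $d^\top Md<0$ implies $z\in\pm\mathrm{int}(\mathbb R^3_+)$, and $M$ is pseudomonotone by Lemma 3.2.

For $Md=(1,0,2)^\top$ and $Md=(\gamma,1,1-2\gamma)^\top$, the products $d_i(Md)_i$ are, respectively,

$$\big(\gamma-1,\ 0,\ 2+4\gamma\big)\quad\text{and}\quad\big(\gamma^2(3+\gamma),\ 0,\ -2\gamma(1+\gamma)(1-2\gamma)\big).$$

Let $D$ be any positive diagonal matrix, and let $\kappa$ be the handicap of $DM$. Multiplying the two resulting inequalities cancels $D$ and gives

$$(1+4\kappa)^2\ge\frac{(1-\gamma^2)(1-2\gamma)}{\gamma(3+\gamma)(1+2\gamma)}.$$

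For $\gamma=2^{-L}$, the handicap is therefore exponential in $L$ under every row scaling.

## 4 The complementarity problem

Let $F$ be a logarithmically homogeneous $\nu$-barrier on $\mathrm{int}(\mathcal K)$. For $\bar x\in\mathrm{int}(\mathcal K)$, define

$$\Delta(\bar x)\triangleq\|M\bar x\|^*_{F,\bar x}+\|M^\top\bar x\|^*_{F,\bar x}+\|q\|^*_{F,\bar x}.$$

**Theorem 4.1.** *Let $M$ be pseudomonotone on $\mathcal K$, and let $q\in\mathbb R^n$, $\bar x\in\mathrm{int}(\mathcal K)$ and $\epsilon>0$. After*

$$O\big(\sqrt\nu\,\log(2\nu+\nu\Delta(\bar x)/\epsilon)\big)$$

*Newton steps, Algorithm 4.1 below stops with one of two outcomes.*

(1) *It returns $x\in\mathrm{int}(\mathcal K)$ and $y\in\mathrm{int}(\mathcal K^*)$ with*
$$x^\top y\le\epsilon,\qquad\|y-Mx-q\|^*_{F,\bar x}\le\epsilon,\qquad\|x\|_{F,\bar x}\le132\nu.$$

(2) *It correctly reports that (1.1) has no solution $x^*$ with $\bar x-x^*\in\mathcal K$.*

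The bound on $x$ does not depend on $\epsilon$. So the points in (1) have cluster points as $\epsilon\to0$, and each of these solves (1.1).

### 4.1 The algorithm

With $G$ from Theorem 3.2, put

$$\Phi(x)\triangleq F(x)+5\nu\,\psi(Gx),\qquad\theta\triangleq11\nu.$$

If $M$ is monotone, put $\Phi=11F$ instead; the cases below that involve $\mathcal C$ then never arise. Either way, $\Phi$ is a logarithmically homogeneous $\theta$-barrier on $\mathrm{int}(\mathcal K)$. We abbreviate $\|\cdot\|_{\Phi,x}$ to $\|\cdot\|_x$. From (2.1),

$$\|c\|_x^*\le c^\top x/\sqrt{5\nu}\qquad(c\in\mathcal C). \tag{4.1}$$

Set $x^0=12\bar x$ and $a=-\nabla\Phi(x^0)\in\mathrm{int}(\mathcal K^*)$, and define

$$w(x)=a^\top x/\theta,\qquad g(x)=e^{(\Phi(x^0)-\Phi(x))/\theta}.$$

Lemma 2.1 (2), applied at $x^0$ and at $x$, together with Lemma 2.2 gives

$$g(x)\le w(x),\qquad\theta/g(x)\le-\nabla\Phi(x)^\top x^0. \tag{4.2}$$

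Let $\delta\in(0,1/9]$ be an absolute constant, to be fixed in Lemma 4.2. Put

$$\beta=\frac1{100},\qquad\eta=\frac\delta{\sqrt\theta},\qquad\Gamma=\max\Big\{\frac{144\Delta(\bar x)}\delta,\ \epsilon\Big\},\qquad\epsilon_0=\frac\epsilon{2\theta\Gamma}.$$

From now on $(M,q)$ denotes the original data divided by $\Gamma$. This preserves (3.3) and the solution set. Since $\|\cdot\|^*_{x^0}\le12\|\cdot\|^*_{F,\bar x}$, we have

$$\|Mx^0\|^*_{x^0}+\|M^\top x^0\|^*_{x^0}+\|q\|^*_{x^0}\le\delta. \tag{4.3}$$

For $0<t\le1$, define the following functions of $x$:

$$\mu_t=t\sqrt g,\qquad\zeta_t=\max\{t,\epsilon_0\}^2w^\beta,\qquad\rho_t=\zeta_tw/\mu_t,$$

$$y_t=Mx+q+\zeta_ta,\qquad E_t=y_t+\mu_t\nabla\Phi.$$

We omit $t$ and $x$ when they are clear. Note that $\zeta a^\top x=\rho\theta\mu$.

**Algorithm 4.1.** Start from $(x,t)=(x^0,1)$ and repeat:

1. If $t\le\epsilon_0$ and $w(x)\le1$, return $(x,\Gamma y_t(x))$.
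2. If $\rho_t(x)>3/2$, stop with outcome (2).
3. Replace $t$ by $(1-\eta)t$, and then $x$ by $x-E_t'(x)^{-1}E_t(x)$.

**Remark 4.1.** For non-monotone $M$, the equation $E_t(x)=0$ reads

$$(M-sG^\top J_kG)x+q+\zeta a=-\mu\nabla F(x),\qquad s=\frac{10\nu\mu}{(Gx)^\top J_kGx}.$$

So the method follows the pencil of [18], formed with the second-order cone of $M$.

Call $(x,t)$ *centered* if $\|E_t(x)\|^*_x\le\delta\mu_t(x)$. For a centered pair, Lemma 2.2 gives

$$x^\top y\le(1+\delta)\theta\mu,\qquad y^\top z\ge-(1-\delta)\mu\nabla\Phi(x)^\top z\quad(z\in\mathcal K). \tag{4.4}$$

In particular $y\in\mathrm{int}(\mathcal K^*)$. The initial pair has $\mu=\zeta=\rho=1$ and $E=Mx^0+q$, so it is centered by (4.3).

### 4.2 The Newton step

With $H=\nabla^2\Phi(x)$, differentiation gives

$$E_t'(x)=M+\mu P,\qquad P\triangleq H-\frac{\nabla\Phi\nabla\Phi^\top}{2\theta}+\beta\rho\theta\,\frac{aa^\top}{(a^\top x)^2}. \tag{4.5}$$

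The next lemma is the key to the analysis. The weight $5\nu$ and the negative rank-one term in (4.5) together make $\mathcal C$ an acute cone in the metric $P^{-1}$.

**Lemma 4.1.** *If $\rho\le2$, then $P\succeq H/2$, and $(M+\mu P)d=\mu h$ implies*

$$(d^\top Pd)^{1/2}\le6\,(h^\top P^{-1}h)^{1/2}.$$

*In particular, $M+\mu P$ is nonsingular.*

*Proof.* Let $P_0=H-\nabla\Phi\nabla\Phi^\top/(2\theta)$. Then $P\succeq P_0\succeq H/2$, and $P_0^{-1}=H^{-1}+xx^\top/\theta$ by Lemma 2.2 and the Sherman–Morrison formula. Write $\langle b,c\rangle=b^\top P^{-1}c$, with norm $|\cdot|$. We must show $|Pd|\le6|h|$.

If $d^\top Md\ge0$, then $d^\top Pd\le d^\top h$, so $|Pd|\le|h|$.

Assume $d^\top Md<0$. By (3.3), after changing the signs of $d$ and $h$ if necessary, $c=Md$ and $c'=-M^\top d$ are nonzero elements of $\mathcal C$. For any $b\in\mathcal C$, (4.1) gives

$$|b|^2\le b^\top P_0^{-1}b\le\Big(\frac1{5\nu}+\frac1\theta\Big)(b^\top x)^2=\frac{3.2}\theta(b^\top x)^2.$$

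Also $\langle b,Px\rangle=b^\top x\ge0$ and $|Px|^2=(\frac12+\beta\rho)\theta\le0.52\,\theta$. Since $3.2\cdot0.52<5/3$, every nonzero $b\in\mathcal C$ makes an angle of at most $\arccos\sqrt{3/5}$ with $Px$. The angle between $c$ and $c'$ is at most twice this, so

$$\langle c',c\rangle\ge\tfrac15|c'|\,|c|.$$

On the other hand, $c=\mu h-\mu Pd$ gives

$$\langle c',c\rangle=\mu\langle c',h\rangle+\mu\,d^\top Md\le\mu|c'|\,|h|.$$

Hence $|c|\le5\mu|h|$, and $|Pd|=|h-c/\mu|\le6|h|$. □

**Lemma 4.2.** *If $\delta$ is a sufficiently small absolute constant, then Step 3 takes a centered pair with $\rho\le3/2$ to a centered pair with $\rho\le3$.*

*Proof.* The implied constants in this proof do not depend on $\delta$. Let $\hat t=(1-\eta)t$, and let $\hat\mu,\hat\zeta,\hat\rho$ and $P$ be evaluated at $(x,\hat t)$. Then $\hat\mu=(1-\eta)\mu$ and $(1-\eta)^2\zeta\le\hat\zeta\le\zeta$, so $\hat\rho\le2$. Moreover,

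$$E_{\hat t}(x)=E_t(x)-\eta\mu\nabla\Phi(x)+(\hat\zeta-\zeta)a.$$

The norm $|\cdot|$ of the preceding proof is at most $\sqrt2\|\cdot\|_x^*$, so the first two terms have norm $O(\delta)\hat\mu$. The last summand of $P$ in (4.5) gives $|a|\le a^\top x/\sqrt{\beta\hat\rho\theta}$. Therefore

$$|(\hat\zeta-\zeta)a|=O(\eta)\,\hat\zeta|a|\le O(\eta)\,\hat\mu\sqrt{\hat\rho\theta/\beta}=O(\delta)\hat\mu.$$

By Lemma 4.1, the Newton direction $d$ exists and $d^\top Pd=O(\delta^2)$. With $u=a^\top d/a^\top x$, Lemma 2.2 and (4.5) give

$$|u|\le\|d\|_x=O(\delta),\qquad\beta\hat\rho\theta u^2=O(\delta^2).$$

For small $\delta$ we have $\|d\|_x\le1/2$, so $x+d\in\mathrm{int}(\mathcal K)$.

The vector $E_{\hat t}(x+d)$ is the sum of the Taylor remainders of $\mu_{\hat t}\nabla\Phi$ and $\zeta_{\hat t}a$. The first has $\|\cdot\|^*_x$-norm $O(\delta^2)\hat\mu$, by Lemma 2.3 with $\sigma=-1/2$. The second has norm

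$$\hat\zeta\,|(1+u)^\beta-1-\beta u|\,\|a\|_x^*\le O(\beta u^2)\,\hat\zeta a^\top x=O(\beta\hat\rho\theta u^2)\hat\mu=O(\delta^2)\hat\mu.$$

Passing from $x$ to $x+d$ changes $\mu_{\hat t}$, $\zeta_{\hat t}$, $w$ and the local norms by factors $1+O(\delta)$. So the new pair satisfies $\|E\|^*_{x+d}=O(\delta^2)\mu$ and $\rho\le2(1+O(\delta))$. Both claims follow for small $\delta$. □

### 4.3 Correctness and the iteration bound

**Lemma 4.3.** *Suppose that (1.1) has a solution $x^*$ with $\bar x-x^*\in\mathcal K$. Let $(x,t)$ be centered with $\rho\le3$, and assume $t>\epsilon_0$ or $w>1$. Then $\rho\le3/2$.*

*Proof.* We first show $\zeta\le3\mu$. If $w>1$, this follows from $\zeta/\mu=\rho/w$. If $w\le1$, then $t>\epsilon_0$, so $\zeta\le t^2\le1$. Also $\|x\|_{x^0}\le a^\top x\le\theta$. Using (4.2), (4.4) and (4.3), we obtain

$$(1-\delta)\frac{\theta t^2}\mu=(1-\delta)\frac{\theta\mu}g\le y^\top x^0=(M^\top x^0)^\top x+q^\top x^0+\zeta\theta\le(1+\delta)\theta.$$

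Hence $\zeta\le t^2\le3\mu$ in this case too.

Since $a^\top x^*\le a^\top\bar x=\theta/12$, we get $\zeta a^\top x^*\le\theta\mu/4$. Put $d=x-x^*$ and $y^*=Mx^*+q$, so that $Md=y-y^*-\zeta a$. Then

$$x^\top Md\le(1+\delta-\rho)\theta\mu,\qquad(x^*)^\top Md\ge y^\top x^*-\theta\mu/4. \tag{4.6}$$

Suppose $\rho>3/2$. By (4.6), $x^\top Md<-\theta\mu/4\le(x^*)^\top Md$. Thus $d^\top Md<0$ and $Md\notin\mathcal K^*$. So $M$ is not monotone, and (3.3) gives $Md\in-\mathcal C$ and $M^\top d\in\mathcal C$.

It follows that $(x^*)^\top Md\le0$, and hence $y^\top x^*\le\theta\mu/4$ by (4.6). By Lemma 2.2 for $\psi$ and $F$, and by (4.4),

$$5\nu\,\|Gx^*\|_{\psi,Gx}\le-\nabla\Phi(x)^\top x^*\le\frac\theta{4(1-\delta)}<5\nu.$$

Lemma 2.1 (1) now gives $Gd=Gx-Gx^*\in\mathbb K^k$. As $M^\top d\in G^\top\mathbb K^k$, we conclude that $d^\top Md\ge0$, a contradiction. □

*Proof of Theorem 4.1.* By Lemma 4.2 and induction, every iterate is centered and has $\rho\le3$. By Lemma 4.3, a report in Step 2 is correct.

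If Step 1 returns, then $g\le w\le1$, so $\mu\le\epsilon_0$ and $\zeta\le\epsilon_0$. By (4.4), $x^\top(\Gamma y)\le2\theta\Gamma\epsilon_0=\epsilon$. The residual for the original data is $\Gamma\zeta a$, and its norm is at most $\epsilon$ because $\|a\|^*_{F,\bar x}\le a^\top\bar x\le\theta$. Finally, $\|x\|_{F,\bar x}\le12\|x\|_{x^0}\le12a^\top x\le132\nu$.

Whenever Step 3 is entered, either $t>\epsilon_0$, or $t\le\epsilon_0$ and $w>1$. In the latter case (4.2) gives

$$\frac32\ge\rho=\frac{\epsilon_0^2w^{1+\beta}}{t\sqrt g}\ge\frac{\epsilon_0^2}t.$$

So $t\ge2\epsilon_0^2/3$ in both cases. The number of steps is therefore at most $1+\eta^{-1}\log(3/(2\epsilon_0^2))$, which has the stated order. □

**Remark 4.2.** If (1.1) is solvable, no bound on a solution is needed in advance. Fix $e\in\mathrm{int}(\mathcal K)$, and run the algorithm on the original data with $\bar x=R_je$, where $R_0=2\nu+\nu\Delta(e)/\epsilon$ and $R_{j+1}=R_j^2$. Since $\Delta(R_je)\le R_j^2\Delta(e)$, run $j$ takes $O(\sqrt\nu\log R_j)$ steps. If $Re-x^*\in\mathcal K$ for some solution $x^*$, outcome (1) is reached within $O(\sqrt\nu\log(R_0+R))$ steps in total.

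## 5 Pseudomonotone affine variational inequalities

Let $\mathcal X$ be a compact convex set with nonempty interior, and let $f$ be a $\nu$-barrier on $\mathrm{int}(\mathcal X)$. Let $\bar x\in\mathrm{int}(\mathcal X)$ and $\alpha\in(0,1]$ satisfy $\bar x+\alpha(\bar x-\mathcal X)\subset\mathcal X$. For $A(x)=Mx+q$, put

$$V\triangleq\max\{A(x)^\top(z-z'):x,z,z'\in\mathcal X\}.$$

**Theorem 5.1.** *Let $A$ be pseudomonotone on $\mathrm{int}(\mathcal X)$, and let $\epsilon>0$. Starting from $\bar x$, a point $x\in\mathrm{int}(\mathcal X)$ with $A(x)^\top(z-x)\ge-\epsilon$ for all $z\in\mathcal X$ can be found in*

$$O\Big(\sqrt\nu\,\log\frac{2\nu(1+V/\epsilon)}\alpha\Big)$$

*Newton steps.*

*Proof.* Take $\Psi$ from Theorem 3.1. Then $\Phi=f+5\nu\Psi$ is a $\theta$-barrier on $\mathrm{int}(\mathcal X)$ with $\theta=11\nu$, and we use its local norms. Let $\delta\le1/9$ be a small absolute constant and $\eta=\delta/\sqrt\theta$.

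*Initialization.* The standard preliminary phase for a $\theta$-barrier on a bounded domain finds $x^0$ with $\|\nabla\Phi(x^0)\|^*_{x^0}\le\delta/2$ in $O(\sqrt\theta\log(2\theta/\alpha))$ Newton steps; see [14, Section 3.2] or [16, Section 2.4]. If $A(x^0)=0$, we are done. Otherwise define

$$\mu_t(x)=t\,e^{(\Phi(x)-\Phi(x^0))/\theta},\qquad E_t=A+\mu_t\nabla\Phi,\qquad t_0=2\|A(x^0)\|^*_{x^0}/\delta.$$

Here the exponent has the opposite sign to that in Section 4. With centered pairs defined as before, $(x^0,t_0)$ is centered. By Lemma 2.1 (1), $t_0\le2V/\delta$. We repeat Step 3 of Algorithm 4.1, with this $E_t$, until $2\theta\mu\le\epsilon$.

*The iterates stay centered.* Let $(x,t)$ be centered, $\hat t=(1-\eta)t$ and $\hat\mu=\mu_{\hat t}(x)$. Then

$$\|E_{\hat t}(x)\|_x^*\le2\delta\mu\le3\delta\hat\mu\le\hat\mu/3.$$

For any $d$, write $s=\|d\|_x$ and $p=|\nabla\Phi(x)^\top d|$. We have $|A(x)^\top d|\le\hat\mu(p+s/3)$ and $\|d\|_{\Psi,x}\le s/\sqrt{5\nu}$. By (3.2),

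$$\frac{d^\top E_{\hat t}'(x)d}{\hat\mu}\ge s^2+\frac{p^2}\theta-\frac{(p+s/3)s}{\sqrt{5\nu}}\ge\Big(1-\frac{11}{20}-\frac1{3\sqrt5}\Big)s^2\ge\frac{s^2}4.$$

So the Newton direction exists and has norm at most $12\delta$. By Lemma 2.3 with $\sigma=1$ and Lemma 2.1 (1), the new pair satisfies $\|E\|^*=O(\delta^2)\mu$, with a constant independent of $\delta$. It is therefore centered when $\delta$ is small.

*Accuracy.* For a centered pair, put $c=A(x)/\mu$ and take $x_c$ from Lemma 2.1 (3), so that $\|x-x_c\|_x\le1/8$. By Lemma 2.1 (2), $c^\top(x_c-z)\le\theta$ for $z\in\mathcal X$. Also $c^\top(x-x_c)\le(\sqrt\theta+\delta)/8\le\theta$. Hence $A(x)^\top(x-z)\le2\theta\mu$, which is at most $\epsilon$ on termination.

*Number of steps.* By convexity, $\Phi(x)-\Phi(x_c)\le\sqrt\theta/8$. Lemma 2.1 (2) at $x_c$ then gives

$$\frac\mu t\le2e^{(\Phi(x_c)-\Phi(x^0))/\theta}\le2\Big(1+\frac{c^\top(x^0-x_c)}\theta\Big)\le2\Big(1+\frac V{\theta\mu}\Big).$$

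As long as $2\theta\mu>\epsilon$, this implies $t>\epsilon/(4\theta(1+2V/\epsilon))$. Since $t_0\le2V/\delta$ and each step multiplies $t$ by $1-\eta$, the bound follows. □

## 6 Concluding remarks and future topics

Pseudomonotone LCPs over proper cones, and pseudomonotone affine variational inequalities over convex bodies, admit the short-step iteration order of their monotone counterparts. The failure of monotonicity is confined to one second-order cone. Its barrier has parameter $2$ in every dimension, so it can be given weight $5\nu$ at the cost of a constant factor.

Our bounds count Newton steps for approximate solutions in exact arithmetic. The constants have not been optimized, and a practical method would need longer steps. We do not know whether the ordinary central path of $F$, without the added cone, can be followed within the same bounds.
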